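\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{co}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{pr}{Property}
\newtheorem{Ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\Cout}{\overline{\mathcal{C}}{}'(W)}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Identification via Memoryless Multiple Access Channels
Beyond the Outer Bound: Where the Strong Converse Becomes
Doubly Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

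\begin{abstract}
We study identification (ID) via a two-sender discrete memoryless
multiple access channel whose output depends on both inputs, with
randomized encoders and deterministic decoding sets. Oohama gave an
outer bound beyond which the gap $1-\mu_n-\lambda_n$, formed from the
two error probabilities, tends to zero. We ask how far this strong
converse can be strengthened. The answer is described by two rectangles
of rates, each containing his outer bound. In the interior of the first
we construct codes whose gap is at least $e^{-cn}$. Strictly between the
two rectangles the best gap is $\exp(-e^{n(E+o(1))})$, and we determine
$E$ exactly. Outside the second no long code has a positive gap. The
first rectangle and the exponent $E$ are given by Strassen's support
functionals of the channel, viewed as a tensor. The second is a square
whose side is the logarithm of the rank of the channel matrix. We also
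determine the doubly exponential exponent for the average error
criterion when neither rate equals this logarithm. The two criteria
differ outside the square.
\end{abstract}

\section{Introduction}

Ahlswede and Dueck \cite{ad}, \cite{ad2} showed in 1989 that a receiver
who only has to test one message of its choice can handle doubly
exponentially many messages. Such an identification (ID) code has two
error probabilities $\mu_n$ and $\lambda_n$. It does better than
guessing exactly when the \emph{gap} $1-\mu_n-\lambda_n$ is positive.
For single-user memoryless channels, Han and Verd\'u \cite{hv1},
\cite{hv2} proved the strong converse, and Hayashi \cite{hy} and Oohama
\cite{oh1} proved that the gap is exponentially small above capacity.
Watanabe \cite{wat} later found the ID capacity of general single-user
channels.

ID via multiple access channels (MACs) was studied by Steinberg
\cite{stb} and Oohama \cite{oh2}, and for deterministic encoders by
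Rosenberger \emph{et al.} \cite{ros}. Oohama bounded the gap from above
by a function that vanishes outside a region $\Cout$. For the average
error criterion he obtained the same bound with an additional doubly
exponentially small term. The results on the gap outside $\Cout$ that
we know of are all upper bounds. They leave open how much faster it
might decay, and whether codes with a positive gap exist there at all.

In this paper we prove lower bounds on the gap, together with a new
upper bound that matches them on the doubly exponential scale. We treat
every discrete memoryless MAC whose output depends on both inputs.
Sender $t=1,2$ has three thresholds $C_t\le K_t\le L$, and $\Cout$ is
the rectangle with corner $(C_1,C_2)$. At positive rates $(R_1,R_2)$
the best gap behaves as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Rates & Best gap for large $n$\\
\hline
some $R_t>C_t$, both $R_t<K_t$ & $e^{-\Theta(n)}$\\
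some $R_t>K_t$, both $R_t<L$ &
$\exp(-e^{n(E+o(1))})$, $E=\max_t E_t(R_t)>0$\\
some $R_t>L$ & $0$\\
\hline
\end{tabular}
\end{center}
We give $K_t$, $L$ and $E_t$ by formulas that involve a single use of
the channel. We do not determine the constant in $e^{-\Theta(n)}$. An
example shows that $K_1-C_1$ and $L-K_1$ can both be arbitrarily large
for deterministic channels. In that example sender 1 can exceed $C_1$
with a singly exponential gap only if sender 2 uses random inputs with
memory.

The formulas involve the support functionals that Strassen \cite{str}
introduced in algebraic complexity theory. In particular, $e^{K_t}$ is
the asymptotic commutative rank of a space of channel matrices. Li
\emph{et al.} \cite{lqwd} computed this rank for special matrix spaces,
and general formulas are given in \cite{clz}, \cite{sdw} and
\cite{alp}. We use the expression through Harder--Narasimhan filtrations
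found by Alman, Li and Pratt \cite{alp}. These works do not consider
identification, and a rank formula alone does not produce an ID code.
Our construction takes three further steps. We first bound many
singular values from below. We next merge exponentially many input
distributions into one without losing the distinctions they make, which
needs care because the transition probabilities are arbitrary real
numbers. Finally, we use five extra letters to let the two senders help
each other without interference.

\section{Identification via Memoryless Multiple Access Channels}

Let $W(z|x,y)$ be a channel with finite input alphabets $\cX,\cY$ and
finite output alphabet $\cZ$, and let $W^n$ be its memoryless extension.
Logarithms are natural. Set
\[
C_1=\max_{y}\max_{P_X}I(X;Z|Y=y),\qquad
C_2=\max_{x}\max_{P_Y}I(Y;Z|X=x).
\]
\emph{Throughout the paper we assume $C_1,C_2>0$}, that is, $W$ depends
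on each of its inputs.

We use the codes of \cite{oh2}. An ID code of length $n$ with
$N_1,N_2\ge2$ messages consists of distributions $P_{X^n|i}$ on $\cX^n$,
distributions $P_{Y^n|j}$ on $\cY^n$ and sets $D_{ij}\subseteq\cZ^n$,
for $1\le i\le N_1$ and $1\le j\le N_2$. Let $Q_{ij}$ be the output
distribution for the input $P_{X^n|i}\times P_{Y^n|j}$, and set
\[
\mu_{n,ij}=Q_{ij}(D_{ij}^c),\qquad
\lambda_{n,ij}=\max_{(i',j')\ne(i,j)}Q_{i'j'}(D_{ij}).
\]
Their maxima over $(i,j)$ are denoted by $\mu_n,\lambda_n$, and their
averages by $\bar\mu_n,\bar\lambda_n$. The rates of the code are
$r_{t,n}=\frac1n\log\log N_t$.

\begin{df}
For $R_1,R_2>0$, let $\Delta_n(R_1,R_2)$ and $\bar\Delta_n(R_1,R_2)$ be
the suprema of $1-\mu_n-\lambda_n$ and $1-\bar\mu_n-\bar\lambda_n$,
respectively, over all ID codes of length $n$ with $r_{t,n}\ge R_t$,
$t=1,2$.
\end{df}

Since empty decoding sets are allowed,
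$0\le\Delta_n\le\bar\Delta_n\le1$.

We recall the outer bound. For independent input processes
$\vc X,\vc Y$ with output $\vc Z$, let $i(\cdot\,;\cdot|\cdot)$ denote
information densities. Let $\overline I$ denote the limit superior in
probability of the corresponding density divided by $n$. The region
$\Cout$ consists of the pairs $R_1,R_2\ge0$ that satisfy, for some
$\vc X,\vc Y$, at least one of the following three lines:
\begin{align*}
&R_1\le\overline I(\vc X;\vc Z|\vc Y),\quad
 R_2\le\overline I(\vc Y;\vc Z|\vc X),\quad
 R_1+R_2\le\overline I(\vc X\vc Y;\vc Z);\\
&R_1\le\overline I(\vc X;\vc Z),\quad
 R_2\le\overline I(\vc Y;\vc Z|\vc X);\\
&R_1\le\overline I(\vc X;\vc Z|\vc Y),\quad
 R_2\le\overline I(\vc Y;\vc Z).
\end{align*}

{\it Theorem A (Oohama \cite[Theorem 1, Proposition 1,
Property 1]{oh2}):} If $(R_1,R_2)\notin\Cout$, then
$\Delta_n(R_1,R_2)\to0$. Moreover, if $0<R_t'<R_t$ for $t=1,2$ and
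$\gamma>0$, then for all large $n$
\begin{equation}\label{eq:A}
\Delta_n(R_1,R_2)\le
4\sup_{P_{X^n},P_{Y^n}}\Pr\{i(X^n;Z^n|Y^n)>n(R_1'-\gamma)\}
+3e^{-n\gamma/2},
\end{equation}
and likewise with the senders exchanged.

For memoryless channels this takes the following form, as we verify in
Appendix A.

\begin{pr}\label{pr:out}
We have $\Cout=[0,C_1]\times[0,C_2]$. If $R_1,R_2>0$ and
$(R_1,R_2)\notin\Cout$, then $\Delta_n(R_1,R_2)\le e^{-c'n}$ for some
$c'>0$ and all large $n$.
\end{pr}

\section{Main Results}

\subsection{Definitions of the Thresholds and their Properties}

Regard $W$ as a matrix with rows $(x,y)$ and columns $z$, and set
\[
L=\log\rank W.
\]
For $y\in\cY$ define $A_y:\R^{\cZ}\to\R^{\cX}$ by
$(A_yf)(x)=\sum_zW(z|x,y)f(z)$. For a subspace $U\subseteq\R^{\cZ}$, let
$\Gamma(U)=\sum_yA_yU$.

\begin{df}\label{df:chain}
Let $U_0$ be the common kernel of the maps $A_y$. As long as
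$U_{k-1}\ne\R^{\cZ}$, choose $U_k$ to minimize
\[
\frac{\dim\Gamma(U)-\dim\Gamma(U_{k-1})}{\dim U-\dim U_{k-1}}
\]
over subspaces $U\supsetneq U_{k-1}$, taking a minimizer of least
dimension. Let $a_k$ and $b_k$ be the numerator and the denominator for
$U=U_k$. The process ends with some $U_m=\R^{\cZ}$. Set
\[
\zeta_1(\theta)=\sum_{k=1}^m a_k^{\theta}\,b_k^{1-\theta},
\qquad 0\le\theta\le1.
\]
Define $\zeta_2$ in the same way with the two inputs exchanged.
\end{df}

Since $U_{k+1}$ is a candidate at step $k$, the ratios $a_k/b_k$ are
nondecreasing. Since $a_1\ge1$, all $a_k$ are positive. Also
$\sum_kb_k=\rank W$.

Merging steps of equal ratio gives the Harder--Narasimhan filtration, so
$\zeta_1$ does not depend on the choices made. By
\cite[Theorem 1.2]{alp}, $\zeta_1(\theta)$ is the upper support
functional of the tensor $W$ with weights $(\theta,0,1-\theta)$ on
$(x,y,z)$. Our proofs use neither of these two facts.

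\begin{df}
For $t=1,2$ and $\sigma,R\ge0$, set
\[
F_t(\sigma)=\min_{0\le\theta\le1}\{\theta\sigma+\log\zeta_t(\theta)\},
\qquad K_t=F_t(0),\qquad
E_t(R)=\sup_{0<\theta\le1}\frac{[R-\log\zeta_t(\theta)]^+}{\theta},
\]
where $[u]^+=\max\{u,0\}$.
\end{df}

\begin{pr}\label{pr:F}\mbox{}
\begin{itemize}
\item[a)] $F_t$ is concave, nondecreasing and $1$-Lipschitz, and
$F_t(\sigma)\le F_t(L)=L$.
\item[b)] $0<C_t\le K_t\le L$, and $F_t(\sigma)>\sigma$ for
$0\le\sigma<L$.
\item[c)] $E_t(R)\le\sigma$ if and only if $R\le F_t(\sigma)$. Hence
$E_t(R)=0$ for $R\le K_t$, $0<E_t(R)\le R$ for $K_t<R\le L$, and
$E_t(R)=\infty$ for $R>L$.
\end{itemize}
\end{pr}

The proof is in Appendix A.

\subsection{Statement of Results}

We begin with two bounds for finite length. In both, $c$ is a
sufficiently large constant depending only on $W$.

\begin{pro}\label{pro:conv}
Consider an ID code of length $n\ge2$, a message $j$ of sender 2, and
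$0<\delta\le1$. If $N\ge1$ messages $i$ satisfy
$1-\mu_{n,ij}-\lambda_{n,ij}\ge\delta$, then
\[
\log N\le n^c\exp\Bigl\{nF_1\Bigl(\frac1n\log\log\frac3\delta\Bigr)\Bigr\}.
\]
The same holds with the senders exchanged and $F_2$ in place of $F_1$.
\end{pro}

\begin{pro}\label{pro:dir}
Let $n\ge2$ and $1\le s\le|\cZ|^n$ be integers, and put
$\tau=cn+(s-1)n^c$. If $N_1,N_2\ge2$ satisfy
\[
\log N_t\le n^{-c}\exp\Bigl\{nF_t\Bigl(\frac1n\log s\Bigr)\Bigr\}-\tau,
\qquad t=1,2,
\]
then there is an ID code of length $n+5$ with these numbers of messages
and $1-\mu_{n+5}-\lambda_{n+5}\ge e^{-\tau}$.
\end{pro}

The two propositions determine the best rates to within
$O(\frac{\log n}{n})$.

\begin{co}\label{co:fin}
Fix $0<\sigma<L$. Every ID code with
$1-\mu_n-\lambda_n\ge\exp(-e^{n\sigma})$ has
$r_{t,n}\le F_t(\sigma)+O(\frac{\log n}{n})$ for $t=1,2$. For all large
$n$, some such code has $r_{t,n}\ge F_t(\sigma)-O(\frac{\log n}{n})$
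for both $t$. The same statements hold with $e^{-cn}$ in place of
$\exp(-e^{n\sigma})$ and $K_t$ in place of $F_t(\sigma)$.
\end{co}

In terms of the best gap at fixed rates we obtain our main theorem.

\begin{Th}\label{th:max}
Let $W$ be a discrete memoryless MAC with $C_1,C_2>0$, and let
$R_1,R_2>0$.
\begin{itemize}
\item[a)] If $R_1<K_1$ and $R_2<K_2$, then
$\Delta_n(R_1,R_2)\ge e^{-cn}$ for all large $n$, where $c$ depends only
on $W$. If also $(R_1,R_2)\notin\Cout$, then
$\Delta_n(R_1,R_2)=e^{-\Theta(n)}$.
\item[b)] If $R_1<L$ and $R_2<L$, then
\[
\lim_{n\to\infty}\frac1n\log\log\frac{3}{\Delta_n(R_1,R_2)}
=\max_{t=1,2}E_t(R_t).
\]
The limit is finite. It is positive if and only if $R_t>K_t$ for
some $t$.
\item[c)] If $R_1>L$ or $R_2>L$, then $\Delta_n(R_1,R_2)=0$ for all
large $n$.
\end{itemize}
\end{Th}

Thus the exponential bound from Theorem A has the right order below the
thresholds $K_t$, and can be replaced by a doubly exponential bound
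above either of them. Furthermore, the closure of the set of rates at
which the hypothesis $\mu_n+\lambda_n<1$ of \cite[Theorem 1]{oh2} can be
met for all large $n$ is the square $[0,L]^2$.

\begin{Ex}\label{ex}
Let $q\ge2$, $\cX=\{0,1,\dots,q\}$,
$\cY=\{1,\dots,q\}\cup\{*_1,\dots,*_{q-1}\}$ and
$\cZ=\{0,1\}\cup\{*_1,\dots,*_{q-1}\}$. The output is
$z=\mathbf 1\{x=y\}$ if $y\in\{1,\dots,q\}$, and $z=y$ otherwise. Then
$C_1=\log2$, $C_2=K_2=L=\log(q+1)$ and $U_0=0$.

Let $U^*=\{f:f(0)=f(1)\}$, which has dimension $q$. For every nonzero
$U\subseteq U^*$, the space $\Gamma(U)$ consists of the constant
functions. If $f\notin U^*$, then $A_1f,\dots,A_qf$ are linearly
independent, so every $U\not\subseteq U^*$ has ratio at least
$q/(q+1)>1/q$. Hence $U_1=U^*$ and $U_2=\R^{\cZ}$, with
$(a_1,b_1)=(1,q)$ and $(a_2,b_2)=(q,1)$. This gives
$\zeta_1(\theta)=q^{1-\theta}+q^\theta$ and
\[
C_1=\log2\;<\;K_1=\log(2\sqrt q)\;<\;L=\log(q+1).
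\]
Both differences are unbounded in $q$. The maps $A_y$ here span a
compression space, a kind of matrix space considered in \cite{lqwd}.
\end{Ex}

\subsection{Results for the Average Error Criterion}

The bounds in \cite{oh2} for the two error criteria differ by a doubly
exponentially small term. The next theorem shows that the criteria
themselves differ on that scale once a rate exceeds $L$.

\begin{Th}\label{th:av}
Let $W$ be a discrete memoryless MAC with $C_1,C_2>0$. If $R_1,R_2>0$
and neither equals $L$, then
\[
\lim_{n\to\infty}\frac1n\log\log\frac{3}{\bar\Delta_n(R_1,R_2)}
=\max_{t=1,2}\min\{E_t(R_t),R_t\}.
\]
\end{Th}

\section{Proof of Results}

We first construct an input distribution for one sender under which the
other sender can tell many tests apart. We then prove the propositions
and deduce the remaining results. In the lemmas and the proofs of the
propositions, $n\ge2$ and implied constants depend only on $W$.

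We use the following notation. Put $V_k=\Gamma(U_k)$ and choose
complements $U_k=U_{k-1}\oplus S_k$ and $V_k=V_{k-1}\oplus T_k$ for
$1\le k\le m$. Thus $\dim S_k=b_k$ and $\dim T_k=a_k$. For
$\vc k\in\{1,\dots,m\}^n$, let $S_{\vc k},T_{\vc k}$ be the
corresponding tensor products and $b_{\vc k},a_{\vc k}$ their
dimensions. The maps $A_{\vc y}=A_{y_1}\otimes\dots\otimes A_{y_n}$
satisfy
\begin{equation}\label{eq:tri}
A_{\vc y}S_{\vc k}\subseteq\bigoplus_{\vc k'\le\vc k}T_{\vc k'},
\end{equation}
where the order is componentwise.

\subsection{A Packing Problem for the MAC}

The first lemma is a known scaling theorem; see King \cite{king} and
Gurvits \cite{gur}. Appendix B gives a proof over the reals by a
compactness argument in the manner of Forster \cite{for}.

\begin{lm}\label{lm:scale}
Let $G_y:\R^b\to\R^a$ be finitely many linear maps, where $a,b\ge1$.
Suppose that $\sum_yG_y\R^b=\R^a$, and that
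$\dim\sum_yG_yU>\frac ab\dim U$ for every nonzero proper subspace $U$.
Then there are invertible matrices $g,h$ such that $\hat G_y=gG_yh$
satisfy $\sum_y\hat G_y\hat G_y^{\top}=I/a$ and
$\sum_y\hat G_y^{\top}\hat G_y=I/b$.
\end{lm}

For the next two lemmas, fix an integer $1\le s\le|\cZ|^n$ and put
$\sigma=\frac1n\log s$.

\begin{lm}\label{lm:rank}
There are weights $w_{p,\vc y}\in\{1,2\}$, for $1\le p\le s$ and
$\vc y\in\cY^n$, and a set $J\subseteq\cZ^n$ with
$|J|\ge n^{-O(1)}e^{nF_1(\sigma)}$, such that the maps
$B_p=\sum_{\vc y}w_{p,\vc y}A_{\vc y}$ satisfy
\[
\max_p\|B_pf\|_\infty\ge e^{-O(n)}\|f\|_2
\]
for every $f\in\R^{\cZ^n}$ supported on $J$.
\end{lm}

\begin{IEEEproof}
The proof has four steps.

{\it Step 1 (Choice of a Type):} For a distribution $\pi$ on
$\{1,\dots,m\}$ and $\theta\in[0,1]$, consider
\[
H(\pi)+\theta\sigma+\sum_k\pi_k\log(a_k^\theta b_k^{1-\theta}).
\]
This is concave in $\pi$ and affine in $\theta$, and its maximum over
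$\pi$ is $\theta\sigma+\log\zeta_1(\theta)$. By the minimax theorem,
some $\pi$ satisfies
\[
H(\pi)+\min\Bigl\{\sigma+\sum_k\pi_k\log a_k,\ \sum_k\pi_k\log b_k\Bigr\}
=F_1(\sigma).
\]
Rounding $\pi$ to a type of length $n$ changes the left side by
$O(\frac{\log n}{n})$. Let $\cT\subseteq\{1,\dots,m\}^n$ be the
resulting type class, and let $a,b$ be the common values of
$a_{\vc k},b_{\vc k}$ on $\cT$. The usual lower bound on the size of a
type class gives
\[
r:=|\cT|\min\{sa,b\}\ge n^{-O(1)}e^{nF_1(\sigma)}.
\]
Also $r\le|\cT|b\le|\cZ|^n$.

{\it Step 2 (Scaling):} Choose isomorphisms $\iota_k:\R^{b_k}\to S_k$
and maps $\psi_k:\R^{\cX}\to\R^{a_k}$ that vanish on $V_{k-1}$ and are
bijective on $T_k$. For a subspace $U\subseteq\R^{b_k}$ we have
\[
\dim\sum_y\psi_kA_y\iota_kU=\dim\Gamma(U_{k-1}+\iota_kU)-\dim V_{k-1}.
\]
Since $U_k$ is a minimizer of least dimension in
Definition~\ref{df:chain}, the maps $\psi_kA_y\iota_k$ satisfy the
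hypotheses of Lemma~\ref{lm:scale}. After changing $\iota_k$ and
$\psi_k$, independently of $n$, we may assume that they satisfy its
conclusion.

Let $\psi$ be the matrix whose row blocks are the tensor products
$\psi_{\vc k}$, $\vc k\in\cT$. Let $\iota$ be the matrix whose column
blocks are $\iota_{\vc k}$, $\vc k\in\cT$. Both have operator norm at
most $e^{O(n)}$. We have $\psi_{k'}A_y\iota_k=0$ for $k'>k$, and each of
two distinct sequences in $\cT$ exceeds the other in some position.
Hence $G_{\vc y}=\psi A_{\vc y}\iota$ is block diagonal, and
\begin{equation}\label{eq:ds}
\sum_{\vc y}G_{\vc y}G_{\vc y}^{\top}=I/a,\qquad
\sum_{\vc y}G_{\vc y}^{\top}G_{\vc y}=I/b.
\end{equation}

{\it Step 3 (Random Weights):} For $\alpha=(p,\vc y)$, let $M_\alpha$ be
the $s|\cT|a\times|\cT|b$ matrix with $s$ row blocks, of which the $p$th
is $G_{\vc y}/\sqrt{s|\cT|}$ and the others are zero. By (\ref{eq:ds}),
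both $\sum_\alpha M_\alpha^{\top}M_\alpha$ and
$\sum_\alpha M_\alpha M_\alpha^{\top}$ have trace one and norm at most
$1/r$. Let $M=\sum_\alpha\epsilon_\alpha M_\alpha$ with independent
uniform signs $\epsilon_\alpha$. Then $\Av\tr M^{\top}M=1$. In the
fourth moment only paired signs contribute. Since
$\tr(G^2)\le\tr(GG^{\top})$ for every real square matrix $G$, we get
\begin{align*}
\Av\tr\bigl[(M^{\top}M)^2\bigr]
&\le\tr\Bigl[\Bigl(\sum_\alpha M_\alpha^{\top}M_\alpha\Bigr)^2\Bigr]
+2\sum_{\alpha,\beta}\tr\bigl[M_\alpha^{\top}M_\beta M_\beta^{\top}M_\alpha\bigr]\\
&=\tr\Bigl[\Bigl(\sum_\alpha M_\alpha^{\top}M_\alpha\Bigr)^2\Bigr]
+2\tr\Bigl[\Bigl(\sum_\alpha M_\alpha M_\alpha^{\top}\Bigr)^2\Bigr]
\le\frac3r.
\end{align*}
Pick one of the $r$ singular values of $M$ uniformly, and let $\xi$ be
$r$ times its square. Then $\Av\xi=1$ and $\Av\xi^2\le3$, so
$\Pr\{\xi>1/2\}\ge1/12$ by the Paley--Zygmund inequality. Fix signs for
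which at least $r/12$ singular values of $M$ exceed $(2r)^{-1/2}$.

Let $B^{\pm}$ be the matrices whose $p$th row blocks are
$\sum_{\vc y}\frac12(3\pm\epsilon_{p,\vc y})A_{\vc y}$. Then
\[
\sqrt{s|\cT|}\,M=(I_s\otimes\psi)(B^+-B^-)\iota.
\]
Hence $B^+-B^-$ has at least $r/12$ singular values not less than
$2\kappa$, where $\kappa=e^{-O(n)}$. By Weyl's inequality one of
$B^{\pm}$, which we call $B$, has $d\ge r/24$ singular values not less
than $\kappa$. We take its row blocks as $B_1,\dots,B_s$.

{\it Step 4 (Choice of Columns):} Let $\Pi$ be the $d\times|\cZ|^n$
matrix whose orthonormal rows are the corresponding right singular
vectors. Then $\|Bf\|_2\ge\kappa\|\Pi f\|_2$. Choose a set $J$ of $d$
columns that maximizes $|\det\Pi_J|$. By Cramer's rule the entries of
$\Pi_J^{-1}\Pi$ lie in $[-1,1]$, so
$\|\Pi_J^{-1}\|=\|\Pi_J^{-1}\Pi\|\le|\cZ|^n$. Thus
$\|Bf\|_2\ge\kappa|\cZ|^{-n}\|f\|_2$ for $f$ supported on $J$. Since $B$
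has $s|\cX|^n\le e^{O(n)}$ rows, the lemma follows.
\end{IEEEproof}

We now merge $B_1,\dots,B_s$ into a single channel by giving them very
different weights. If $W$ has irrational entries, a nonzero entry of
$B_pf$ may be extremely small even for an integer vector $f$, so terms
of different weights could cancel. The following proof avoids this by
showing that such entries have few orders of magnitude.

\begin{lm}\label{lm:pack}
There are a distribution $P_{Y^n}$ with
$P_{Y^n}(\vc y)\ge\frac12|\cY|^{-n}$ for all $\vc y$, and a family
$\mathcal F\subseteq\{-1,1\}^{\cZ^n}$ with
$\log|\mathcal F|\ge n^{-O(1)}e^{nF_1(\sigma)}$, such that all distinct
$f,f'\in\mathcal F$ satisfy
\[
\Bigl\|\sum_{\vc y}P_{Y^n}(\vc y)A_{\vc y}(f-f')\Bigr\|_\infty
\ge\exp\{-O(n)-(s-1)n^{O(1)}\}.
\]
\end{lm}

\begin{IEEEproof}
Take $B_p$ and $J$ from Lemma~\ref{lm:rank}. Let $\mathcal F$ consist of
the $2^{|J|}$ sign vectors that equal one outside $J$.

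The probabilities $W^n(\vc z|\vc x,\vc y)$ take
$\ell\le(n+1)^{|\cX||\cY||\cZ|}$ distinct values. Let $\Lambda$ be the
set of integer combinations of these values with coefficients of
absolute value at most $c_n=4|\cY|^n|\cZ|^n$. It contains every entry of
every $B_p(f-f')$ with $f,f'\in\mathcal F$. Put
\[
\cE=\{\lfloor\log_2|\xi|\rfloor:\xi\in\Lambda,\ \xi\ne0\}.
\]
Some $h\ge|\cE|/2$ elements of $\cE$ have the same parity. Choose a
positive $\xi\in\Lambda$ for each of them. In increasing order, each of
these numbers is more than twice the preceding one, so their $2^h$
subset sums are distinct. Counting coefficients gives
$2^h\le(2hc_n+1)^{\ell}$, and therefore
$h\le\ell\log_2(3c_n)+2\ell\sqrt h$. It follows that
$|\cE|\le n^{O(1)}$.

Choose nonnegative integers $u_1=0,u_2,\dots,u_s$ in turn so that the
sets $\cE-u_p$ are at mutual distance at least three. Each earlier
choice excludes at most $5|\cE|^2$ values, so we may take
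$u_p\le u:=5(s-1)|\cE|^2$. For any $\xi_1,\dots,\xi_s\in\Lambda$, the
nonzero numbers among $2^{-u_p}|\xi_p|$ differ pairwise by a factor
greater than four. Hence
\begin{equation}\label{eq:nocancel}
\Bigl|\sum_p2^{-u_p}\xi_p\Bigr|\ge\frac23\max_p2^{-u_p}|\xi_p|
\ge\frac23\,2^{-u}\max_p|\xi_p|.
\end{equation}

Let $P_{Y^n}(\vc y)$ be proportional to $\sum_p2^{-u_p}w_{p,\vc y}$.
Any two of these probabilities differ by a factor of at most two. The
$u_p$ are distinct, so the normalizing constant is at most $4|\cY|^n$.
Up to this constant, $\sum_{\vc y}P_{Y^n}(\vc y)A_{\vc y}$ equals
$\sum_p2^{-u_p}B_p$. Apply (\ref{eq:nocancel}) to each coordinate of
$\sum_p2^{-u_p}B_p(f-f')$, and then apply Lemma~\ref{lm:rank} to $f-f'$.
\end{IEEEproof}

\subsection{Proofs of the Propositions, the Corollary and the Theorems}

\begin{IEEEproof}[Proof of Proposition \ref{pro:conv}]
Put $s=\log(3/\delta)>1$ and $\sigma=\frac1n\log s$; here $s$ need not
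be an integer. The set $\mathcal K=\{\vc k:sa_{\vc k}<b_{\vc k}\}$ is
closed downward, because $a_k/b_k$ is nondecreasing. Decompose
$\R^{\cZ^n}$ into tensor products of $U_0,S_1,\dots,S_m$. Let $U$ be the
sum of the $S_{\vc k}$ with $\vc k\in\mathcal K$ and of all products
having a factor $U_0$. Let $V=\bigoplus_{\vc k\in\mathcal K}T_{\vc k}$.
By (\ref{eq:tri}) and the definition of $U_0$, we have
$A_{\vc y}U\subseteq V$ for every $\vc y$. Moreover,
\begin{equation}\label{eq:UV}
\codim U+s\dim V=\sum_{\vc k}\min\{sa_{\vc k},b_{\vc k}\}
\le\min_{0\le\theta\le1}s^\theta\zeta_1(\theta)^n=e^{nF_1(\sigma)}.
\end{equation}

We first count the cosets $\mathbf 1_D+U$ with $D\subseteq\cZ^n$. Fix a
basis of $\R^{\cZ}$ made of bases of $U_0,S_1,\dots,S_m$. The coset is
determined by $\codim U$ coordinates of $\mathbf 1_D$ in the product
basis. Each coordinate has the form
$\sum_{\vc z\in D}\phi_1(z_1)\cdots\phi_n(z_n)$, where
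$\phi_1,\dots,\phi_n$ belong to the dual basis. The summand depends only
on the joint type of $(\phi_1,\dots,\phi_n)$ and $\vc z$. As $D$ varies,
the coordinate therefore takes at most
$(|\cZ|^n+1)^{(n+1)^{|\cZ|^2}}\le e^{n^c}$ values. So there are at most
$\exp(n^c\codim U)$ cosets.

We next count the messages in one coset by a packing argument; compare
the use of packings for deterministic ID in \cite{col}. For each of the
$N$ messages $i$, put
\[
v_i=\sum_{\vc y}P_{Y^n|j}(\vc y)A_{\vc y}\mathbf 1_{D_{ij}}
\in[0,1]^{\cX^n},
\]
so that $Q_{i'j}(D_{ij})=P_{X^n|i'}\cdot v_i$. For two such messages
$i\ne i'$ we have $(P_{X^n|i}-P_{X^n|i'})\cdot v_i\ge\delta$. Adding the
same inequality with $i,i'$ exchanged gives
\[
2\delta\le(P_{X^n|i}-P_{X^n|i'})\cdot(v_i-v_{i'})
\le2\|v_i-v_{i'}\|_\infty.
\]
The $v_i$ that come from one coset lie in a translate of $V$, and their
mutual distances lie in $[\delta,1]$. Comparing volumes in $V$, there
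are at most $(1+2/\delta)^{\dim V}\le e^{s\dim V}$ of them. Thus
$\log N\le n^c\codim U+s\dim V$, and (\ref{eq:UV}) completes the proof.
\end{IEEEproof}

\begin{rem}
The volume argument alone gives
$\log N\le\log(3/\delta)\rank\sum_{\vc y}P_{Y^n|j}(\vc y)A_{\vc y}$,
even for randomized decoders. The construction of $U,V$ with $s=1$
shows that this rank is at most $e^{nK_1}$. Hence the singly exponential
range also ends at $K_t$ for randomized decoders, whereas parts b) and c)
of Theorem~\ref{th:max} concern decoding sets. In Example~\ref{ex}
every linear combination of the $A_y$ has rank at most two. If some
$P_{Y^n|j}$ is a product distribution, the rank above is therefore at
most $2^n$, and the gap is doubly exponentially small as soon as
$R_1>\log2$. So memory in the input of sender 2 is needed to approach
$K_1$.
\end{rem}

\begin{IEEEproof}[Proof of Proposition \ref{pro:dir}]
Lemma~\ref{lm:pack} gives $P_{Y^n}$ and a family
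$\mathcal F_1=\{f_i\}$. With the senders exchanged it gives $P_{X^n}$
and a family $\mathcal F_2=\{g_j\}$. Let $(X^n,Y^n,Z^n)$ have the
distribution $P_{X^n}P_{Y^n}W^n$, and put
\[
v_i(\vc x)=\Av[f_i(Z^n)|X^n=\vc x],\qquad
\tilde v_j(\vc y)=\Av[g_j(Z^n)|Y^n=\vc y].
\]
These functions take values in $[-1,1]$. In this proof, inner products
and norms are those of $L^2(P_{X^n})$ and $L^2(P_{Y^n})$. Since both
input distributions are bounded below by $e^{-O(n)}$,
Lemma~\ref{lm:pack} gives
\begin{equation}\label{eq:sep}
\|v_i-v_{i'}\|^2\ge\eta\quad(i\ne i'),\qquad
\|\tilde v_j-\tilde v_{j'}\|^2\ge\eta\quad(j\ne j'),
\end{equation}
where $\eta=\exp\{-O(n)-(s-1)n^{O(1)}\}\le1$.

{\it Encoding:} As in \cite{ad2}, each sender transmits a random word
followed by a short tag that depends on the message. In the first $n$
positions the senders transmit $X^n\sim P_{X^n}$ and $Y^n\sim P_{Y^n}$,
whatever their messages are.

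Choose $x_+,x_-,y_0,z_0$ with
$q_+:=W(z_0|x_+,y_0)>q_-:=W(z_0|x_-,y_0)$. Sender 1, holding message
$i$, draws a sign $\epsilon$ with $\Av[\epsilon|X^n]=v_i(X^n)$. In
positions $n+1,n+2$ it sends $(x_\epsilon,x_{-\epsilon})$, while sender
2 sends $(y_0,y_0)$. The receiver forms
\[
\xi_1=\mathbf 1\{Z_{n+1}=z_0\}-\mathbf 1\{Z_{n+2}=z_0\}.
\]
Then $\Av[\xi_1|\epsilon]=(q_+-q_-)\epsilon$, and
$\Av[\xi_1^2|\epsilon]$ does not depend on $\epsilon$. In positions
$n+3,n+4$ the roles are exchanged: sender 2 uses $\tilde v_j$ and
letters chosen for its own input, and the receiver forms $\xi_2$. In the
last position sender 1 sends $x_+$ or $x_-$ according to a fresh fair
coin, and sender 2 sends $y_0$. The event $\{Z_{n+5}=z_0\}$ has
probability $(q_++q_-)/2\in(0,1)$ and is independent of the other
outputs.

{\it Decoding:} Let
\[
D_{ij}=\{Z_{n+5}=z_0,\ \xi_1f_i(Z^n)=1\}\cup
\{Z_{n+5}\ne z_0,\ \xi_2g_j(Z^n)=1\}.
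\]
For $\xi\in\{0,\pm1\}$ and $f\in\{\pm1\}$ we have
$\mathbf 1\{\xi f=1\}=(\xi^2+\xi f)/2$. When $i'$ is sent,
$\Av[\xi_1f_i(Z^n)]=(q_+-q_-)\langle v_{i'},v_i\rangle$, and similarly
for sender 2. Therefore
\begin{equation}\label{eq:acc}
Q_{i'j'}(D_{ij})=\beta_0+\beta_1\langle v_{i'},v_i\rangle
+\beta_2\langle\tilde v_{j'},\tilde v_j\rangle.
\end{equation}
Here $\beta_0,\beta_1,\beta_2$ depend only on $W$, with
$\beta:=\min\{\beta_1,\beta_2\}>0$ and $\beta_1+\beta_2\le1/2$.

{\it Expurgation:} We pass to thin spherical shells, as in Behrend's
construction \cite{beh}. Put $\omega=\beta\eta/2$ and cover $[0,1]$ by
at most $2/\omega$ intervals of length $\omega$. We can keep a fraction
at least $\omega/2$ of each family so that, for some $\rho_1,\rho_2$,
all remaining functions satisfy $\|v_i\|^2\in[\rho_1,\rho_1+\omega]$ and
$\|\tilde v_j\|^2\in[\rho_2,\rho_2+\omega]$. Put
$\rho=\beta_0+\beta_1\rho_1+\beta_2\rho_2$. By (\ref{eq:acc}),
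$Q_{ij}(D_{ij})\ge\rho$. By (\ref{eq:sep}) and polarization,
\[
\langle v_{i'},v_i\rangle\le\rho_1+\omega-\frac\eta2\mathbf 1\{i'\ne i\},
\]
and similarly for $\tilde v_j$. Hence, for $(i',j')\ne(i,j)$,
\[
Q_{i'j'}(D_{ij})\le\rho+\frac\omega2-\frac{\beta\eta}2=\rho-\frac\omega2.
\]
The gap is thus at least $\omega/2$, and sender $t$ has at least
$|\mathcal F_t|\omega/2$ messages. For large $c$ we have
$\omega/2\ge e^{-\tau}$ and
$\log|\mathcal F_t|\ge n^{-c}\exp\{nF_t(\frac1n\log s)\}$. Deleting
surplus messages does not decrease the gap.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{co:fin}]
By Proposition~\ref{pro:conv}, a code with gap at least $\delta>0$
satisfies
\begin{equation}\label{eq:rate}
r_{t,n}\le F_t\Bigl(\frac1n\log\log\frac3\delta\Bigr)+\frac{c\log n}{n}.
\end{equation}
This gives the upper bounds, since $F_t$ is $1$-Lipschitz. For the lower
bounds use Proposition~\ref{pro:dir} with
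$s=\lfloor e^{n\sigma}/(2n^c)\rfloor$ and with $s=1$, respectively. The
subtracted term $\tau$ is negligible because $F_t(\sigma)>\sigma$ and
$K_t>0$. The five extra letters change the rates by $O(1/n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:max}]
Part a) follows from Corollary~\ref{co:fin} and Property~\ref{pr:out}.
Part c) follows from (\ref{eq:rate}) and $F_t\le L$.

For part b), put $E=\max_tE_t(R_t)$ and
$\sigma_n=\frac1n\log\log(3/\Delta_n)$. By Property~\ref{pr:F}, $E<L$,
$F_t(E)\ge R_t$ and $F_t(L)>R_t$. By concavity, $F_t(\sigma)>R_t$ for
every $\sigma\in(E,L)$. Corollary~\ref{co:fin} now gives
$\limsup\sigma_n\le E$. Conversely, (\ref{eq:rate}) with
$\delta=\Delta_n/2$ gives $R_t\le F_t(\sigma_n)+O(\frac{\log n}{n})$.
Hence $R_t\le F_t(\liminf\sigma_n)$ for both $t$, which means
$\liminf\sigma_n\ge E$. The last assertion of b) is
Property~\ref{pr:F} c).
\end{IEEEproof}

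\begin{IEEEproof}[Proof of Theorem \ref{th:av}]
Put $\bar\sigma_n=\frac1n\log\log(3/\bar\Delta_n(R_1,R_2))$. Note that
$\min\{E_t(R_t),R_t\}$ equals $E_t(R_t)$ if $R_t<L$, and equals $R_t$ if
$R_t>L$.

We first construct codes. Let $R_t'=R_t$ if $R_t<L$, and $R_t'=K_t/2$
otherwise. Take a code with $\lceil\exp(e^{nR_t'})\rceil\ge3$ messages
for sender $t$ and $1-\mu_n-\lambda_n\ge\Delta_n(R_1',R_2')/2$. For each
$t$ with $R_t>L$, enlarge the list to $N_t=\lceil\exp(e^{nR_t})\rceil$
messages by repeating its last codeword. Give the empty decoding set to
every pair that contains a repeated codeword, including its first
occurrence. Such pairs have $1-\mu_{n,ij}-\lambda_{n,ij}=0$. The other
pairs keep their error probabilities, and they form a fraction at least
$\prod_{t:R_t>L}N_t^{-1}$ of all pairs. Therefore
\[
\log\frac{3}{\bar\Delta_n(R_1,R_2)}\le
\log\frac{6}{\Delta_n(R_1',R_2')}+\sum_{t:R_t>L}\log N_t.
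\]
Theorem~\ref{th:max} b) and $E_t(K_t/2)=0$ give the required bound on
$\limsup\bar\sigma_n$.

For the converse, put $\delta=\bar\Delta_n(R_1,R_2)/4$ and take a code
with $r_{t,n}\ge R_t$ and $1-\bar\mu_n-\bar\lambda_n\ge2\delta$. Since
$1-\mu_{n,ij}-\lambda_{n,ij}\le1$, this quantity is at least $\delta$
for a fraction at least $\delta$ of the pairs. Hence for some $j$ it is
at least $\delta$ for at least $\delta N_1$ messages $i$.
Proposition~\ref{pro:conv} gives
\[
e^{nR_1}\le\log\frac1\delta
+n^c\exp\Bigl\{nF_1\Bigl(\frac1n\log\log\frac3\delta\Bigr)\Bigr\}.
\]
With $\sigma=\liminf\bar\sigma_n$ we obtain
$R_1\le\max\{\sigma,F_1(\sigma)\}$, that is,
$\sigma\ge\min\{R_1,E_1(R_1)\}$. The same argument applies to sender 2.
\end{IEEEproof}

\appendices

\section{Proofs of Properties \ref{pr:out} and \ref{pr:F}}

\begin{IEEEproof}[Proof of Property \ref{pr:out}]
We use Markov's inequality in the form
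\begin{equation}\label{eq:mk}
P\{Q/P>e^{n\gamma}\}\le e^{-n\gamma}
\end{equation}
for distributions $P,Q$. Let $Q_y$ be the capacity-achieving output
distribution of $W(\cdot|\cdot,y)$. Then
$D(W(\cdot|x,y)\|Q_y)\le C_1$ for all $x,y$. Write
$Q_{\vc y}=Q_{y_1}\times\dots\times Q_{y_n}$ and
\[
i(X^n;Z^n|Y^n)=\log\frac{W^n(Z^n|X^n,Y^n)}{Q_{Y^n}(Z^n)}
+\log\frac{Q_{Y^n}(Z^n)}{P_{Z^n|Y^n}(Z^n|Y^n)}.
\]
Given the inputs, the first term is a sum of $n$ independent bounded
variables with means at most $C_1$. By Hoeffding's inequality and
(\ref{eq:mk}), for each $\gamma>0$ the probability that
$i(X^n;Z^n|Y^n)>n(C_1+2\gamma)$ is exponentially small, uniformly in the
input distributions. If $R_1>C_1$, apply (\ref{eq:A}) with
$R_1'=C_1+3\gamma<R_1$ to obtain $\Delta_n\le e^{-c'n}$. The case
$R_2>C_2$ is symmetric.

By independence of the inputs,
$i(X^n;Z^n)-i(X^n;Z^n|Y^n)=\log(P_{X^n|Z^n}/P_{X^n|Y^nZ^n})$. So
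(\ref{eq:mk}) gives
$\overline I(\vc X;\vc Z)\le\overline I(\vc X;\vc Z|\vc Y)\le C_1$, and
likewise for sender 2. Thus $\Cout$ lies in the rectangle.

For the reverse inclusion, let $(P_1,y^*)$ attain $C_1$ and let
$(P_2,x^*)$ attain $C_2$. Let $X^n$ be drawn from $P_1^n$ or equal the
constant word $\vc x^*$, each with probability $1/2$. Define $Y^n$
similarly from $P_2^n$ and $\vc y^*$. We always have
$P_{Z^n|X^n}\ge\frac12W^n(\cdot|\cdot,\vc y^*)$. The choice
$(P_1^n,\vc y^*)$ has probability $1/4$, and under it
$P_{Z^n}(Z^n)\le e^{n\gamma}Q_{y^*}^n(Z^n)$ with probability tending to
one, by (\ref{eq:mk}). The law of large numbers gives
$\overline I(\vc X;\vc Z)\ge C_1$. Symmetrically,
$\overline I(\vc Y;\vc Z|\vc X)\ge\overline I(\vc Y;\vc Z)\ge C_2$. So
the second line in the definition of $\Cout$ covers the rectangle.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Property \ref{pr:F}]
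a) $F_t$ is a minimum of affine functions with slopes in $[0,1]$, and
$\theta=0$ gives $F_t\le L$. Since $a_k\ge1$, we have
$\zeta_t(\theta)\ge\sum_kb_k^{1-\theta}\ge e^{(1-\theta)L}$. Hence
$F_t(L)\ge L$.

b) Let $U$ be the last $U_k$ with $a_k<b_k$, or $U_0$ if there is none.
For all $y$ and $\theta$,
\[
\rank A_y\le\codim U+\dim\Gamma(U)=\sum_k\min\{a_k,b_k\}\le\zeta_1(\theta).
\]
For a fixed output distribution, mutual information is linear in the
input distribution. The capacity of $W(\cdot|\cdot,y)$ is therefore
attained on a set of inputs with linearly independent rows, and is at
most $\log\rank A_y$. Thus $C_1\le K_1$, and similarly $C_2\le K_2$.
Concavity gives $F_t(\sigma)\ge\sigma+(1-\sigma/L)K_t>\sigma$ for
$0\le\sigma<L$.

c) Both conditions say that $R\le\theta\sigma+\log\zeta_t(\theta)$ for
all $\theta\in(0,1]$; the case $\theta=0$ follows by continuity. The
remaining claims follow from a) and b).
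\end{IEEEproof}

\section{Proof of Lemma \ref{lm:scale}}

For a positive definite $b\times b$ matrix $\Sigma$, the matrix
$\Phi(\Sigma)=\sum_yG_y\Sigma G_y^{\top}$ is positive definite. We show
that $\det\Phi(\Sigma)$ attains its minimum subject to $\det\Sigma=1$.

Let $\Sigma$ have determinant one, eigenvalues
$\xi_1\ge\dots\ge\xi_b$ and orthonormal eigenvectors $o_1,\dots,o_b$.
Put $d_i=\dim\sum_yG_y\,\mathrm{span}(o_1,\dots,o_i)$. Then $d_0=0$,
$d_b=a$, and $d_i-ia/b\ge1/b$ for $0<i<b$. Among the vectors $G_yo_i$,
choose a basis of $\R^a$ in which $d_i-d_{i-1}$ vectors have index $i$.
Let $\chi\ne0$ be its determinant. The Cauchy--Binet formula and
summation by parts give
\[
\det\Phi(\Sigma)\ge\chi^2\prod_{i=1}^b\xi_i^{d_i-d_{i-1}}
=\chi^2\prod_{i=1}^{b-1}\Bigl(\frac{\xi_i}{\xi_{i+1}}\Bigr)^{d_i-ia/b}
\ge\chi^2\Bigl(\frac{\xi_1}{\xi_b}\Bigr)^{1/b}.
\]
For orthonormal frames near $(o_i)$, the same choice of pairs $(y,i)$
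has determinant at least $|\chi|/2$ in absolute value. It gives the same
estimate with $\chi^2/4$ in place of $\chi^2$, whatever the ordered
eigenvalues are. The orthogonal group is compact, so there is $c_0>0$
with $\det\Phi(\Sigma)\ge c_0(\xi_1/\xi_b)^{1/b}$ whenever
$\det\Sigma=1$. The sublevel sets are therefore compact, and a minimizer
$\Sigma$ exists.

At the minimizer, the Lagrange condition says that
$\sum_yG_y^{\top}\Phi(\Sigma)^{-1}G_y$ is a multiple of $\Sigma^{-1}$.
Multiplying by $\Sigma$ and taking traces shows that the factor is
$a/b$. The matrices $g=(a\Phi(\Sigma))^{-1/2}$ and $h=\Sigma^{1/2}$ then
have the required properties. \hfill\IEEEQED

\end{document}
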